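# Feedback-Controlled Systems of Arbitrary Order for Solving Convex Programming: An Exact Criterion for Robust Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study systems in which a feedback built from a convex program drives the primal and dual variables through two stable scalar linear plants. The plants may differ, have any order and contain delays. For the proximal feedback, we prove that one frequency condition is necessary and sufficient for a pair of plants, together with all nearby pairs, to converge on every convex program that has a saddle point. If the condition fails, arbitrarily near pairs have periodic trajectories. For programs with Lipschitz gradients and Lipschitz constraints, the condition also gives convergence of Antipin's explicit feedback with a small step. We then show that programs of bounded dimension cannot replace this condition as a test. For every $N\ge4$, an open set of pairs converges on all such saddle point problems with at most $2N-1$ variables, but fails on a program with $2N+2$ variables.

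## Keywords

Convex Programming, Feedback Control, Saddle Point, Zames–Falb Multiplier, Periodic Trajectory

## 1. Introduction

The problem studied here is the convex program

$$\min\{f(x): g(x)\le0,\ x\in Q\},\tag{1.1}$$

where $f$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are finite convex functions and $Q$ is closed and convex. Its Lagrange function is $\mathcal L(x,p)=f(x)+\langle p,g(x)\rangle$. Throughout, a *program* means a problem (1.1) that has a saddle point $z^*=(x^*,p^*)\in Q\times\mathbb R^m_+$:

$$\mathcal L(x^*,p)\le\mathcal L(x^*,p^*)\le\mathcal L(x,p^*)\qquad(x\in Q,\ p\ge0).$$

Antipin [1] treated the search for $z^*$ as a control problem. With $\Pi$ denoting projection, his feedback is

$$\bar u=\Pi_+(p+\alpha g(x)),\quad \bar x=\Pi_Q(x-\alpha\nabla_x\mathcal L(x,\bar u)),\quad \bar p=\Pi_+(p+\alpha g(\bar x)).\tag{1.2}$$

He applied it to $\dot x+x=\bar x$, $\dot p+p=\bar p$. Chen, Wang, Sun and Yuan [2] applied it to two different second-order plants,

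$$\mu_1\ddot x+\beta_1\dot x+x=\bar x,\qquad \mu_2\ddot p+\beta_2\dot p+p=\bar p.\tag{1.3}$$

Their theorem restricts each plant separately and assumes that $\bar u$ stays bounded. They tested the system on problems with four and five variables. This raises two questions. Which pairs of plants solve every program? Can the answer be read off from programs of bounded dimension?

Several sufficient conditions are known. Attouch and Maingé [3] gave one for second-order equations with cocoercive operators. Yamashita, Hatanaka, Yamauchi and Fujita [4] allowed higher-order primal and dual dynamics, each of which is passive. Centorrino, Hoteit, Balta and Lygeros [5] studied PID feedback, and He [6] treated nonlinear constraints with vanishing damping. Lessard, Recht and Packard [7] brought the multipliers of Zames and Falb [8] into the analysis of optimization methods. Miller, Scherer, Jakob and Iannelli [9] give a recent development of that approach.

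Converse results are fewer. Kharitenko and Scherer [10] proved that the Zames–Falb test is exact for stable discrete-time loops with gradient nonlinearities of unrestricted dimension. This is the closest predecessor of our first theorem. Jönsson and Laiou [11] and Zhang, Carrasco and Heath [12] used duality to exclude multipliers. Goujaud, Taylor and Dieuleveut [13] built cycles of the heavy-ball method from roots of unity. For scalar nonlinearities, necessity of the multipliers is discussed as a conjecture by Carrasco, Turner and Heath [14].

We answer both questions for the plants defined in Section 2. Theorem 3.1 identifies the interior of the set of pairs that solve every program under the proximal form of (1.2). One multiplier must serve the primal plant while its complex conjugate serves the dual plant. No strong convexity or uniqueness of the solution is assumed. Theorem 4.1 shows that this condition is not necessary in any fixed dimension. Thus the analogue, for our systems, of the conjecture in [14] is false in every dimension. Our loops contain integrators, and we make no claim about that conjecture in its original form.

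Section 2 sets up the system. Sections 3 and 4 prove the two theorems, and Section 5 gives two examples.

## 2. Preliminaries

We write $z=(x,p)$, $\bar z=(\bar x,\bar p)=T(z)$ and $r=(r_1,r_2)=z-\bar z$. The Euclidean norm is $|\cdot|$, and the $L^2$ norm in time is $\|\cdot\|$.

We call (1.2) the *explicit feedback*. When using it we assume:

**(L)** On $\mathbb R^n$, the maps $\nabla f$, $\nabla g_i$ and $g$ are Lipschitz, with constants $L_0$, $L_i$ and $\gamma$.

The *proximal feedback* takes $\bar z$ to be the saddle point of

$$\alpha\mathcal L(\xi,v)+\tfrac12|\xi-x|^2-\tfrac12|v-p|^2\qquad(\xi\in Q,\ v\ge0).$$

It is nonexpansive [15]. For smooth data it is (1.2) with the gradient evaluated at $(\bar x,\bar p)$. The fixed points of either feedback are the saddle points of $\mathcal L$.

A Lipschitz map $T$ with a fixed point is an *$\varepsilon$-feedback* if some continuous function $\ell$ satisfies, for all $z,z'$,

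$$D(z',z):=\ell(z')-\ell(z)+\langle r_1,\bar x-\bar x'\rangle+\langle r_2',\bar p'-\bar p\rangle+\varepsilon(|r|^2+|r'|^2)\ge0.\tag{2.1}$$

Putting a fixed point $z^*$ in either argument gives

$$\langle r,\bar z-z^*\rangle\ge-2\varepsilon|r|^2,\qquad |\ell(z)-\ell(z^*)|\le|r||\bar z-z^*|+\varepsilon|r|^2.\tag{2.2}$$

**Lemma 2.1.** *The proximal feedback is a $0$-feedback. Next assume (L), and replace $\Pi_+$ in (1.2) by the projection onto a box $\prod_i[0,b_i]$ containing $p^*$. Put $\Lambda=L_0+\sum_iL_ib_i$. If $\varepsilon=\alpha(\Lambda+2\gamma)\le1$, the resulting map is an $\varepsilon$-feedback, and $\bar u,\bar x,\bar p$ are $3$-Lipschitz in $z$.*

**Proof.** For the proximal feedback, take $\ell=\alpha\mathcal L(\bar x,\bar p)$. The optimality conditions give

$$\ell(z)-\langle r_1,\bar x-\bar x'\rangle\le\alpha\mathcal L(\bar x',\bar p)\le\ell(z')+\langle r_2',\bar p'-\bar p\rangle.$$

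For the explicit feedback, take $\ell=\alpha\mathcal L(\bar x,\bar u)$, and note that $|\bar u-\bar p|\le\alpha\gamma|r_1|$. The projection inequality for $\bar x$, convexity and smoothness give

$$\alpha\mathcal L(\bar x',\bar u)\ge\ell(z)-\langle r_1,\bar x-\bar x'\rangle-\tfrac12\alpha\Lambda|r_1|^2.$$

The projection inequalities for $\bar p'$ and $\bar u'$ give

$$\alpha\langle g(\bar x'),\bar u-\bar p'\rangle\le\langle r_2',\bar p'-\bar u\rangle,\qquad \alpha\langle g(x'),\bar p'-\bar u'\rangle\le\langle r_2',\bar u'-\bar p'\rangle.$$

Adding these two, we obtain

$$\alpha\mathcal L(\bar x',\bar u)\le\ell(z')+\langle r_2',\bar p'-\bar p\rangle+\alpha\gamma|r_2'|(|r_1|+|r_1'|)+\alpha^2\gamma^2|r_1'|^2.$$

The two bounds on $\mathcal L(\bar x',\bar u)$ imply (2.1). The Lipschitz bounds follow from $\alpha\Lambda\le1$ and $\alpha\gamma\le1/2$. $\square$

A *plant* is a bounded measurable function $h:[0,\infty)\to\mathbb R$ such that

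$$\|h\|_*:=\int_0^\infty(1+t^2)|h|\,dt<\infty,\qquad\int_0^\infty h\,dt=1,\qquad\beta:=\int_0^\infty th\,dt>0.$$

Its Laplace transform is $H=\hat h$, and we put $\kappa=(2\beta)^{-1}\int t^2h\,dt$. Neighborhoods refer to $\|\cdot\|_*$. Plants with rational $H$ are ordinary differential equations. They are dense, because polynomials times $e^{-t}$ are dense in this norm. Linear independence of $1,\cos\omega_kt,\sin\omega_kt$ on $[0,1]$ gives the following fact.

**(I)** Any small changes of $H(i\omega_k)$ at finitely many fixed $\omega_k>0$ can be produced by a small change of the plant.

For a pair of plants, our system is

$$x(t)=\int_0^\infty h_1(\tau)\bar x(t-\tau)\,d\tau,\quad p(t)=\int_0^\infty h_2(\tau)\bar p(t-\tau)\,d\tau,\quad\bar z(t)=T(z(t))\quad(t\ge0).\tag{2.3}$$

The initial datum is any bounded measurable history $\bar z|_{t<0}$, and $R=\sup_{t<0}|\bar z(t)-z^*|$. For Lipschitz $T$, this Volterra equation has a unique global solution. System (1.3), with arbitrary initial positions and velocities, is the case $H_j=1/(\mu_js^2+\beta_js+1)$.

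A pair *solves* a program if, under the proximal feedback with any $\alpha>0$, every trajectory converges to a saddle point.

Call a plant *regular* if $Y(s)=(1-H(s))(1+1/s)$, with $Y(0)=\beta$, has no zero in $\operatorname{Re}s\ge0$. Below, $\beta$ and $k$ act as $\beta_1,k_1$ on primal components and as $\beta_2,k_2$ on dual components.

**Lemma 2.2.** *Regular plants form an open set. For such a plant,*

$$G(s):=\frac1{1-H(s)}=1+\frac1{\beta s}+\hat k(s),$$

*where $k\in L^1\cap L^\infty$ depends continuously on $h$ in the $L^1$ norm. For a regular pair and a Lipschitz $T$, a trajectory of (2.3) satisfies*

$$z=y+w-k*r,\qquad\dot y=-\beta^{-1}r,\qquad r=z-T(z),\tag{2.4}$$

*where $w(t)\to0$ and $|y(0)-z^*|+\|w\|+\sup|w|\le CR$. The constant $C$ depends only on the pair.*

**Proof.** Let $h^{(1)}(t)=\int_t^\infty h$ and $h^{(2)}(t)=\int_t^\infty h^{(1)}$. Both are bounded and integrable, and

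$$Y=1-H+\hat h^{(1)},\qquad\hat k=\frac{\beta H-(1+\beta)\hat h^{(1)}+\hat h^{(2)}}{\beta Y}.$$

By the Paley–Wiener theorem, $Y$ is invertible in the algebra $\mathbb C+\widehat{L^1(0,\infty)}$ exactly when it has no zero in the closed right half-plane. Invertibility is an open condition and inversion is continuous. This proves the statements about $k$.

Translate $z^*$ to $0$. Then $z=h*(z-r)+\varphi$ on $[0,\infty)$, where $|\varphi_j(t)|\le R\int_t^\infty|h_j|$. Solving for $z$ gives (2.4) with

$$y(0)=\beta^{-1}\int_0^\infty\varphi,\qquad w(t)=\varphi(t)+(k*\varphi)(t)-\beta^{-1}\int_t^\infty\varphi.$$

These have the stated properties. $\square$

We also consider (2.4) for arbitrary $y(0)$ and $w\in L^2$, with solutions in $L^2_{\rm loc}$. Put $\rho=|y(0)-z^*|+\|w\|$. For such a solution, set $z=\bar z=z^*$ at negative times and write $D(s,t)=D(z(s),z(t))$. Define

$$\Gamma_1(\omega)=\overline{G_1(i\omega)},\qquad\Gamma_2(\omega)=G_2(i\omega).$$

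**Lemma 2.3.** *Let $T$ be an $\varepsilon$-feedback, and let a solution of (2.4) have $r\in L^2$. Put $d\sigma_j=\pi^{-1}|\hat r_j(i\omega)|^2d\omega$ on $(0,\infty)$. Then $y$ is bounded, and for every real $\tau$,*

$$\sum_j\int\operatorname{Re}\Gamma_j\,d\sigma_j\le2\varepsilon\|r\|^2+\rho\|r\|+\tfrac12\max(\beta_1,\beta_2)\rho^2,\tag{2.5}$$

$$\sum_j\int\operatorname{Re}[(1-e^{i\omega\tau})\Gamma_j]\,d\sigma_j+\int_{\mathbb R}D(t-\tau,t)\,dt=2\varepsilon\|r\|^2+O\big((1+|\tau|)\rho\|r\|\big).\tag{2.6}$$

**Proof.** Let $|z|_\beta^2=\beta_1|x|^2+\beta_2|p|^2$. By (2.2),

$$\frac d{dt}\frac12|y-z^*|_\beta^2\le2\varepsilon|r|^2+\langle r,w-r-k*r\rangle.\tag{2.7}$$

Integration and Parseval's identity give the boundedness of $y$ and (2.5).

Now integrate $D(t-\tau,t)$ up to time $t_1$. The terms in $\ell$ leave an integral of $\ell-\ell(z^*)$ between $t_1-\tau$ and $t_1$. This tends to zero by (2.2), since $\bar z$ is a bounded function plus an $L^2$ function.

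The increment $\bar z_j(t)-\bar z_j(t-\tau)$ has Fourier transform $-(1-e^{-i\omega\tau})G_j\hat r_j$, up to a function of norm at most $(2+\sqrt{|\tau|})\rho$. Apply Parseval's identity with shift $\tau$ in the primal term and shift $-\tau$ in the dual term. This gives (2.6). $\square$

Replacing $(\beta,k)$ by $(\beta/\lambda,\lambda k)$ replaces $\Gamma_j$ by $1-\lambda+\lambda\Gamma_j$. We call the resulting system (2.4) the *$\lambda$-loop*. The next lemma adapts the continuation argument of Megretski and Rantzer [16].

**Lemma 2.4.** *Fix a regular pair, $0<\varepsilon_0\le1/8$ and $d\le\infty$. Assume:*

**(A)** *For each $\lambda_0>0$ there is a $C$ such that $\|r\|\le C\rho$ for all solutions with $r\in L^2$ of all $\lambda$-loops, $\lambda_0\le\lambda\le1$, and all $\varepsilon_0$-feedbacks with $n\le d$.*

*Then the pair solves every program with $n\le d$, and*

$$\sup_{t\ge0}|z(t)-z^*|+\|z-\bar z\|_{L^2(0,\infty)}\le C_0R,\tag{2.8}$$

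*where $C_0$ is independent of the program and of $\alpha$. Under (L), the explicit feedback also gives (2.8) and convergence to a saddle point, provided that*

$$\alpha\Big(L_0+\sum_iL_i(p_i^*+4C_0R)+2\gamma\Big)\le\varepsilon_0.\tag{2.9}$$

**Proof.** A linear change of time turns the $\lambda$-loop into (2.4) with data $(\beta,k^\lambda)$, where $k^\lambda(t)=k(t/\lambda)$. Choose $\lambda_0$ with $\|k^{\lambda_0}\|_{L^1}\le1/4$. For this value, integrating (2.7) over finite intervals shows that $r\in L^2$.

Suppose all solutions have $r\in L^2$ for some $\lambda\ge\lambda_0$. On $[0,t_1]$, a solution for $\lambda'$ is a solution for $\lambda$ with the extra input $1_{[0,t_1]}\big((k^\lambda-k^{\lambda'})*r\big)$. By causality and (A),

$$\|r\|_{L^2(0,t_1)}\le C\rho+C\|k^\lambda-k^{\lambda'}\|_{L^1}\|r\|_{L^2(0,t_1)}.$$

The map $\lambda\mapsto k^\lambda$ is uniformly continuous from $[\lambda_0,1]$ to $L^1$, so finitely many steps reach $\lambda=1$. Thus $\|r\|\le C\rho$ for every solution. Lemma 2.2 and (2.7) now give (2.8).

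By (2.7), $|y(t)-z'|_\beta$ converges for every fixed point $z'$. Also $z-y\to0$, because $k$ and $r$ lie in $L^2$. Along some sequence of times, $r\to0$ and $z$ converges, necessarily to a fixed point $z'$. Hence $z(t)\to z'$.

For the explicit feedback with $R>0$, apply this to the map of Lemma 2.1 with $b_i=p_i^*+4C_0R$. By (2.8), $\bar u$ and $\bar p$ stay within $3C_0R$ of $p^*$. The upper bounds are therefore never active, and the trajectory is that of (1.2). The case $R=0$ is trivial. $\square$

To describe failure of convergence, we define, for any pair,

$$W_1(\omega)=1-H_1(i\omega),\qquad W_2(\omega)=\overline{1-H_2(i\omega)},\qquad q(\omega)=\frac{\omega^2}{1+\omega^2}.$$

Then $|W_j|^2\le Cq$ and $W_j\to1$ at infinity. For regular plants, $\Gamma_j=W_j/|W_j|^2$. As $\omega\to0$,

$$\operatorname{Re}W_j=\beta_j\kappa_j\omega^2+o(\omega^2),\qquad\operatorname{Im}W_1\sim\beta_1\omega,\qquad\operatorname{Im}W_2\sim-\beta_2\omega.\tag{2.10}$$

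For nonnegative measures $\nu=(\nu_1,\nu_2)$ on $(0,\infty)$ that integrate $q$, put

$$[M,\nu]=\sum_j\int\operatorname{Re}(MW_j)\,d\nu_j,\qquad\Phi_\nu(\tau)=[1-e^{i\omega\tau},\nu].$$

We call $\nu\ne0$ an *obstruction* if $\Phi_\nu\le0$ on $\mathbb R$.

**Lemma 2.5.** *Let an obstruction be carried by $J$ frequencies $\omega_k$. Suppose that $\nu_1$ charges each of them and that $W_2\ne0$ at the atoms of $\nu_2$. Then, for each of the two feedbacks, some program with $n=2J$, linear $f,g$ and compact $Q$ has a nonconstant quasiperiodic trajectory with these frequencies. For the explicit feedback, $\alpha\gamma<1$. If $\nu_2=0$, one can take $f=0$, $g=0$ and any $\alpha$.*

**Proof.** Identify $\mathbb R^{2J}$ with $\mathbb C^J$ and let $\nu_{jk}=\nu_j(\{\omega_k\})$. Take

$$\alpha=1,\qquad A=\operatorname{diag}(a_k),\qquad g(x)=Ax,\qquad f(x)=-\langle p^*,Ax\rangle,$$

$$\bar x_k(t)=\xi_ke^{i\omega_kt},\qquad\bar p_k(t)=p_k^*+\frac{a_k\bar x_k(t)}{1-H_2(i\omega_k)}.$$

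Here $\xi_k>0$, $a_k\ge0$, and the fraction is omitted when $a_k=0$. Let $Q$ be the closed convex hull of the curve $\bar x$. It contains the mean value $0$, so $(0,p^*)$ is a saddle point.

Define $x,p$ by the integrals in (2.3). Then $\bar p=p+A\bar x$. Choose all real coordinates of $p^*$ so large that the projections $\Pi_+$ are inactive.

The remaining requirement is that a vector $v(t)$ be normal to $Q$ at $\bar x(t)$. Its components are

$$v_k=-\big(W_1+a_k^2W_2/|W_2|^2\big)\bar x_k\qquad\text{(proximal feedback)},$$

$$v_k=-\big((1-a_k^2)W_1+a_k^2W_2/|W_2|^2\big)\bar x_k\qquad\text{(explicit feedback)},$$

with $W_j$ evaluated at $\omega_k$. Take $\xi_k^2=\nu_{1k}$ in the first case and $\xi_k^2=\nu_{1k}+|W_2|^2\nu_{2k}$ in the second. In both cases take $a_k^2=|W_2|^2\nu_{2k}/\xi_k^2$. Then

$$\langle v(t),\bar x(t-\tau)-\bar x(t)\rangle=\Phi_\nu(\tau)\le0,$$

as required. In the second case, $a_k<1$. $\square$

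## 3. The System of Arbitrary Order

The following theorem answers the first question.

**Theorem 3.1.** *For a pair of plants, the following statements are equivalent.*

**(a)** *Every pair in some neighborhood solves every program.*

**(b)** *No pair in some neighborhood has a nonconstant periodic trajectory, under the proximal feedback, on a program with linear $f,g$ and compact $Q$.*

**(c)** *There are $m_0,c>0$ and a finite nonnegative measure $\varpi$ with compact support in $\mathbb R$ such that*

$$M(\omega)=m_0+\int(1-e^{i\omega\tau})\,d\varpi(\tau)$$

*satisfies, for all $\omega>0$,*

$$\operatorname{Re}\big[M(\omega)(1-H_1(i\omega))\big]\ge c\,q(\omega),\qquad\operatorname{Re}\big[\overline{M(\omega)}(1-H_2(i\omega))\big]\ge c\,q(\omega).\tag{3.1}$$

*If (c) holds, then all conclusions of Lemma 2.4 hold with $d=\infty$, for constants $C_0,\varepsilon_0$ depending only on the pair. If (c) fails, then arbitrarily near pairs also have nonconstant periodic trajectories under the explicit feedback, with linear $f,g$ and $\alpha\gamma<1$.*

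**Proof.** Clearly (a) implies (b).

*Step 1: (c) implies (a).* Since $\operatorname{Re}M>0$, condition (3.1) keeps $1-H_j(i\omega)$ off $(-\infty,0]$ for $\omega\ne0$. Hence

$$\operatorname{Arg}(1-H_j(i\omega))+\operatorname{Arg}(1+1/(i\omega))$$

is a continuous argument of $Y_j(i\omega)$ that vanishes at $0$ and at $\pm\infty$. By the argument principle, both plants are regular.

Dividing (3.1) by $|W_j|^2$ gives $\operatorname{Re}(M\Gamma_j)\ge c'>0$. Therefore

$$\operatorname{Re}[M(1-\lambda+\lambda\Gamma_j)]\ge c'':=\min(m_0,c')\qquad(0\le\lambda\le1).$$

For the $\lambda$-loop, multiply (2.5) by $m_0$, integrate (2.6) against $\varpi$, and add. Since $D\ge0$,

$$c''\|r\|^2\le2\varepsilon_0(m_0+\varpi(\mathbb R))\|r\|^2+C_{\lambda_0}\rho(\rho+\|r\|).$$

This proves (A) for small $\varepsilon_0$, so Lemma 2.4 applies.

A change of size $\delta$ in a plant changes $\operatorname{Re}W_j$ by $O(\delta q)$ and $\operatorname{Im}W_j$ by $O(\delta\sqrt q)$. Since $M$ is bounded and $\operatorname{Im}M=O(\sqrt q)$, condition (c) is open. This proves (a).

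*Step 2: reductions when (c) fails.* It suffices to find arbitrarily near pairs with an obstruction carried by finitely many commensurable frequencies, with $W_2\ne0$ at the atoms of $\nu_2$. Indeed, at a frequency where $\nu_{1k}=0<\nu_{2k}$, we can set $\nu_{1k}=\eta$ and use (I) to replace $W_2$ by $W_2-\eta W_1/\nu_{2k}$, with $\eta$ small. This preserves $\Phi_\nu$. Lemma 2.5 then gives periodic trajectories for both feedbacks.

If some $W_j$ vanishes at a positive frequency, make it negative there by (I). A single atom is then an obstruction. So assume that $W_j\ne0$ on $(0,\infty)$.

For small $\delta>0$, define $H_j^\delta=H_j/(1-\delta+\delta H_j)$. A Neumann series shows that these are plants which tend to the given ones as $\delta\to0$. They satisfy

$$W_j^\delta=\frac{W_j-\delta|W_j|^2}{\chi_j}\ne0,\qquad\chi_j=\frac{|1-\delta W_j|^2}{1-\delta}.\tag{3.2}$$

If $\kappa_1+\kappa_2\le0$, then (2.10) gives, for small $\omega$,

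$$\sum_j\frac{W_j^\delta}{|\operatorname{Im}W_j^\delta|}=\omega\big(\kappa_1+\kappa_2-\delta(\beta_1+\beta_2)+o(1)\big).$$

The left side is real, and the right side is negative. This is an obstruction at one frequency. So assume also that $\kappa_1+\kappa_2>0$.

*Step 3: an obstruction for the given pair.* Allow $m_0\ge0$, and let $\varpi$ have a continuous density with compact support. The pairs of functions $\operatorname{Re}(MW_j)/q$ then form a convex cone in $C([0,\infty])^2$. Since (c) fails, this cone contains no strictly positive pair. By the Hahn–Banach theorem, some nonzero pair of finite nonnegative measures is nonpositive on the cone.

Write these measures as $q\nu_j$ on $(0,\infty)$, with atoms $c_j$ at zero and total mass $c_\infty$ at infinity. Concentrating $\varpi$ near a point gives

$$\Phi_\nu(\tau)+(c_1\beta_1-c_2\beta_2)\tau+c_\infty\le0.$$

Taking $\tau=0$ gives $c_\infty=0$. By dominated convergence, $\Phi_\nu(\tau)=o(|\tau|)$ at infinity, so $c_1\beta_1=c_2\beta_2$. Taking $M=1$ now gives

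$$[1,\nu]+c_1\beta_1(\kappa_1+\kappa_2)\le0.$$

Hence $\nu\ne0$, and $\nu$ is an obstruction.

For large $\omega$ we have $\operatorname{Re}W_j\ge1/2$. Divide $\Phi_\nu(\tau)+\Phi_\nu(-\tau)\le0$ by $\tau^2$ and let $\tau\to0$. Fatou's lemma gives $\int\omega^2d\nu_j<\infty$. Consequently,

$$\Phi_\nu\in C^2,\qquad\Phi_\nu\le0,\qquad\Phi_\nu'(0)=0,\qquad[1,\nu]\le0.\tag{3.3}$$

It remains to obtain finitely many commensurable frequencies. Fix $\delta$. For a pair $u$ of nonnegative densities in $C_c^\infty(0,\infty)$, let $\Phi_u^\delta$ denote the function $\Phi$ for the perturbed pair, and put

$$\Psi_u(\tau)=\frac{1+\tau^2}{\tau^2}\Big(\Phi_u^\delta(\tau)-\frac{\tau}{1+\tau^2}(\Phi_u^\delta)'(0)\Big).$$

This function extends continuously to $\mathbb R\cup\{\infty\}$. The derivative $(\Phi_u^\delta)'(0)$ takes both signs: by (2.10), use a bump at low frequency in either component of $u$. We distinguish two cases.

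*Step 4: some $u$ has $(\Phi_u^\delta)'(0)=0$ and $\Psi_u<0$ on $\mathbb R\cup\{\infty\}$.* Then $\Phi_u^\delta\le-c\min(1,\tau^2)$. Write $\Phi_u^\delta=S-S(0)$, where

$$S(\tau)=-\sum_j\int\operatorname{Re}(e^{i\omega\tau}W_j^\delta)\,u_j\,d\omega.$$

Since $W_j^\delta\in C^2$, the functions $S,S',S''$ are $O(\tau^{-2})$.

Replace the integral by its Riemann sum on $(2\pi/P)\mathbb N$. By Poisson summation, $S$ becomes $\sum_lS(\cdot+lP)$, which differs from $S$ by $O(P^{-2})$ in $C^2[-P/2,P/2]$. Restore the zero derivative at $0$ by adding an $O(P^{-2})$ multiple of one of the two bumps, sampled in the same way.

The total change of $\Phi_u^\delta$ on this period is $O(P^{-2})\min(1,\tau^2)$. For large $P$, we obtain the obstruction required in Step 2.

*Step 5: no such $u$ exists.* The Hahn–Banach theorem gives a probability measure $\Xi$ on $\mathbb R\cup\{\infty\}$ with $\int\Psi_u\,d\Xi\ge0$ whenever $(\Phi_u^\delta)'(0)=0$. Since this derivative takes both signs, some real $b$ satisfies

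$$\int\Psi_u\,d\Xi\ge b\,(\Phi_u^\delta)'(0)\qquad\text{for all }u.$$

For $\eta\ge0$, define

$$M_\eta(\omega)=\Xi(\{\infty\})+ib\omega+\int_{\mathbb R}\Big(1-e^{i\omega\tau}+\frac{i\omega\tau}{1+\tau^2}\Big)\frac{1+\tau^2}{\tau^2}e^{-\eta\tau^2}d\Xi(\tau),$$

where the integrand equals $\omega^2/2$ at $\tau=0$. The preceding inequality says that $\operatorname{Re}(M_0W_j^\delta)\ge0$. By (3.2),

$$\operatorname{Re}(M_0W_j)\ge\delta|W_j|^2\operatorname{Re}M_0\ge0.\tag{3.4}$$

For $\eta>0$, Fubini's theorem and (3.3) give $[M_\eta,\nu]\le0$. To let $\eta\to0$, we need a uniform bound near $\omega=0$.

By (3.4) and (2.10), $\operatorname{Im}M_0=O(\omega)$ there. Put

$$V_\eta(\omega)=\int_{1<|\tau|<\infty}\sin(\omega\tau)(1+\tau^{-2})e^{-\eta\tau^2}d\Xi.$$

Near zero, $\operatorname{Im}M_\eta+V_\eta=O(\omega)$ uniformly in $\eta$. Hence the bounded odd function $V_0$ satisfies $|V_0(\omega)|\le C|\omega|$ everywhere. The function $V_\eta$ is the convolution of $V_0$ with a centered Gaussian density $\zeta$. Therefore, for $\omega>0$,

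$$|V_\eta(\omega)|\le C\int_0^\infty v\,\big(\zeta(\omega-v)-\zeta(\omega+v)\big)\,dv=C\omega.$$

It follows that $|\operatorname{Re}(M_\eta W_j)|\le C\omega^2$ for all $\omega>0$, uniformly in $\eta$. Dominated convergence gives $[M_0,\nu]\le0$.

By (3.4), $\nu$ is carried by the zeros of $\operatorname{Re}M_0$. Since $\Xi\ne0$, these zeros lie in a lattice. So the support of $\nu$ generates a group $\omega_*\mathbb Z$. For the perturbed pair, the measures $\chi_j\nu_j$ have the function

$$\Phi_\nu(\tau)-\delta\sum_j\int(1-\cos\omega\tau)|W_j|^2d\nu_j\le-c(1-\cos\omega_*\tau).$$

Keeping a sufficiently large finite set of atoms changes this periodic function arbitrarily little in $C^2$. If some atom has $\operatorname{Im}W_j\ne0$, adjust its mass slightly to restore the zero derivative at $0$. Otherwise that derivative is already zero. The resulting function is still nonpositive, so we again have the obstruction required in Step 2. Thus (b) implies (c). $\square$

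## 4. The Dependence on the Number of Variables

The programs constructed above may have many variables. The next theorem shows that this is unavoidable.

**Theorem 4.1.** *For every $N\ge4$ there is a nonempty open set of pairs of plants, which therefore contains rational pairs, with both of the following properties.*

1. *Each pair solves every program with at most $2N-1$ variables and any number of constraints. All conclusions of Lemma 2.4 hold with $d=2N-1$.*
2. *Each pair has a nonconstant quasiperiodic trajectory on a program with $f=0$, $g=0$ and compact $Q\subset\mathbb R^{2N+2}$. This holds for both feedbacks and every $\alpha>0$.*

**Proof.** We build a plant for which a sustained oscillation must use $N+1$ specified frequencies at once. Convexity will force $N$ of them into mutually orthogonal planes.

*Step 1: the reference plant.* Choose $\omega_1,\dots,\omega_N>0$ such that $\omega_1,\dots,\omega_N,2\pi$ are rationally independent and

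$$\omega_0:=\omega_1+\dots+\omega_N<2\pi.$$

Choose a smooth function $\theta$ on $(0,\infty)$ which equals $-\arctan(1/\omega)$ near zero, vanishes for $\omega\ge2\pi$, and satisfies

$$\omega/2-\pi\le\theta(\omega)\le\omega/2\qquad(0<\omega<2\pi).$$

Require equality on the left exactly at $\omega_1,\dots,\omega_N$, and on the right exactly at $\omega_0$. Put

$$\vartheta(t)=-\frac2\pi\int_0^\infty\big(\theta(\omega)+\arctan(1/\omega)\big)\sin\omega t\,d\omega\qquad(t>0).$$

The odd extension of the bracket differs from $\omega/(1+\omega^2)$ by a smooth function that is integrable together with all its derivatives. Hence $\vartheta$ is bounded and rapidly decreasing.

The formula $G(s)=(1+1/s)e^{\hat\vartheta(s)}$ therefore defines a regular plant $H^0=1-1/G$. Let $(\beta^0,k^0)$ be its data from Lemma 2.2. By Fourier inversion, $G(i\omega)$ has argument $\theta(\omega)$, so

$$\operatorname{Re}[(1-e^{-i\omega})G(i\omega)]=2|G(i\omega)|\sin\frac\omega2\,\sin\Big(\frac\omega2-\theta(\omega)\Big)\ge0.\tag{4.1}$$

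Equality holds exactly at $\omega_0,\dots,\omega_N$ and at the positive multiples of $2\pi$. The limit at zero is $1/\beta^0$. Also, $\operatorname{Re}G>0$ at every multiple of $2\pi$, including zero by continuity.

*Step 2: failure with $2N+2$ variables.* For a plant near $H^0$, write

$$G_1(i\omega_k)=-d_ke^{i\psi_k}\quad(1\le k\le N),\qquad G_1(i\omega_0)=d_0e^{i\psi_0},$$

with $d_k>0$ and $0<\psi_k<\pi$. For $H^0$ itself, $\psi_k=\omega_k/2$. Define

$$E(\psi,\phi)=\frac{\cos(\psi-\phi)-\cos\psi}{\sin\psi}=\sin\phi-(1-\cos\phi)\cot\psi.$$

If $\nu_2=0$ and $|W_1|^2\nu_1$ has mass $c_k/(d_k\sin\psi_k)$ at $\omega_k$, then

$$\Phi_\nu(\tau)=\sum_{k=1}^Nc_kE(\psi_k,\omega_k\tau)-c_0E(\psi_0,\omega_0\tau).\tag{4.2}$$

The function $E$ is nondecreasing in $\psi$. It is also superadditive when $\psi+\psi'<\pi$. This is a form of Wolstenholme's inequality, and follows from

$$E(\psi+\psi',\phi+\phi')-E(\psi,\phi)-E(\psi',\phi')=\frac{|e^{-i(\psi-\phi)}\sin\psi'+e^{i(\psi'-\phi')}\sin\psi-\sin(\psi+\psi')|^2}{2\sin\psi\sin\psi'\sin(\psi+\psi')}.$$

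So (4.2), with all $c_k=1$, is nonpositive whenever

$$\psi_1+\dots+\psi_N<\psi_0.\tag{4.3}$$

By (I), this open condition holds for plants arbitrarily near $H^0$. Lemma 2.5 gives property 2 for them, with any dual plant.

*Step 3: a restriction in lower dimension.* Let $d=2N-1$. For $a=(a_0,\dots,a_N)\in(\mathbb C^d)^{N+1}$, put

$$U_a(t)=2\operatorname{Re}\sum_{k=0}^Na_ke^{i\omega_kt},\qquad X_a(t)=-2\operatorname{Re}\sum_{k=0}^NG(i\omega_k)a_ke^{i\omega_kt},$$

$$B_a(s,t)=\langle U_a(s)-U_a(t),\,X_a(s)-X_a(t-1)\rangle.$$

We claim that $B_a$ takes a negative value whenever $a\ne0$.

Suppose instead that $B_a\ge0$. The mean of $B_a(t-\tau,t)$ over $t$ is $-4$ times (4.2), with $\psi_k=\omega_k/2$ and $c_k=|a_k|^2d_k\sin\psi_k$. By Kronecker's theorem,

$$\sum_{k=1}^Nc_kE(\psi_k,\phi_k)-c_0E(\psi_0,\phi_1+\dots+\phi_N)\le0\qquad(\phi\in\mathbb R^N).$$

Equality holds at $\phi=0$, so the gradient vanishes there. Thus $c_k=c_0$ for every $k$, and all the $a_k$ are nonzero.

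Next, $B_a(t,t)=0$, so differentiation in $s$ gives

$$\langle\dot U_a(t),X_a(t)-X_a(t-1)\rangle=0\qquad\text{for all }t.\tag{4.4}$$

For $1\le k\le N$, put $a_{-k}=\overline{a_k}$, $\omega_{-k}=-\omega_k$ and

$$e_{\pm k}=2d_k\sin(\omega_k/2)/\omega_k>0.$$

Take $k,l\in\{\pm1,\dots,\pm N\}$ with $l\ne-k$. Since $N\ge4$, the frequency $\omega_k+\omega_l$ arises in (4.4) only from this pair of indices. Its coefficient is a nonzero multiple of $(e_k+e_l)a_k^{\mathsf T}a_l$. Hence $a_k^{\mathsf T}a_l=0$.

The $2N$ nonzero vectors $a_{\pm1},\dots,a_{\pm N}$ are therefore orthogonal in the Hermitian inner product of $\mathbb C^d$. This is impossible, and the claim follows.

By homogeneity and compactness, there are finitely many points $(s_l,t_l)$ and a $c>0$ such that

$$\sum_l\max\{0,-B_a(s_l,t_l)\}\ge c|a|^2\qquad\text{for all }a.\tag{4.5}$$

*Step 4: concentration of the spectrum.* We show that, for some $\delta>0$, condition (A) holds with $\varepsilon_0=\delta$ and $d=2N-1$ whenever

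$$|\beta_1-\beta^0|+\|k_1-k^0\|_{L^1}+1/\beta_2+\|k_2\|_{L^1}<\delta.\tag{4.6}$$

Suppose not, and let $\delta\to0$ along a sequence. For each $\delta$, choose data satisfying (4.6) and a solution of a $\lambda$-loop with $r\in L^2$. Since (A) fails, we can make $\|r\|/\rho$ so large that all terms involving $\rho$ in (2.5) and (2.6) are $o(\|r\|^2)$ for bounded $\tau$. Rescale the signals so that $\|r\|=1$.

Along a subsequence, $\lambda\to\lambda_*\in[0,1]$ and the spectral measures converge weakly on $[0,\infty]$ to measures $\sigma_1,\sigma_2$. Average (2.6) over $|\tau|\le\eta$, pass to the limit, and then let $\eta\to0$. This shows that there is no mass at infinity. With $G_*=1-\lambda_*+\lambda_*G$, we obtain

$$\int\operatorname{Re}G_*\,d\sigma_1+\int d\sigma_2\le0,\tag{4.7}$$

$$\Phi(\tau):=\int\operatorname{Re}[(1-e^{-i\omega\tau})G_*]\,d\sigma_1+\int(1-\cos\omega\tau)\,d\sigma_2=-\lim\int D(t-\tau,t)\,dt\le0.$$

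By (4.1), both integrands are nonnegative for $\tau=1$. Hence $\Phi(1)=0$, that is,

$$\int D(t-1,t)\,dt\to0.\tag{4.8}$$

If $\lambda_*<1$, both measures are carried by multiples of $2\pi$, which contradicts (4.7). So $\lambda_*=1$. Then $\sigma_1$ is carried by the zeros of (4.1), and $\sigma_2$ by multiples of $2\pi$.

The positive multiples of $2\pi$ contribute a nonnegative function of period one to $\Phi$. Given $\tau$, Kronecker's theorem provides integers $l$ for which every $\omega_k(\tau+l)$ is arbitrarily close to $2\pi\mathbb Z$. At the points $\tau+l$, the rest of $\Phi$ is arbitrarily small. Since $\Phi\le0$, the periodic contribution vanishes.

Thus $\sigma_2$ is carried by $\{0\}$ and $\sigma_1$ by $\{\omega_0,\dots,\omega_N\}$. By (4.7), $\sigma_1\ne0$.

*Step 5: the contradiction.* Fix small disjoint intervals around the $\omega_k$. Let $a_k(t)$ be the function whose Fourier transform is that of $r_1$ restricted to the $k$th interval. Then $2\int|a(t)|^2dt$ tends to the mass of $\sigma_1$, which is positive.

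For fixed $s,s'$, the following functions of $t$ tend to zero in $L^2$:

$$r_1(t+s)-U_{a(t)}(s),\qquad r_2(t+s)-r_2(t+s'),$$

$$\bar x(t+s)-\bar x(t+s')-X_{a(t)}(s)+X_{a(t)}(s').$$

Indeed, up to $o(1)$, each is obtained from $r_j$ by a bounded Fourier multiplier that is continuous and zero at every point of the support of $\sigma_j$. The increments of $\bar x$ and $\bar p$ remain bounded in $L^2$.

Definition (2.1) gives the identity

$$\begin{aligned}D(s,t)+D(t-1,s)-D(t-1,t)={}&\langle r_1(s)-r_1(t),\bar x(s)-\bar x(t-1)\rangle\\&+\langle r_2(s)-r_2(t-1),\bar p(s)-\bar p(t)\rangle+2\delta|r(s)|^2.\end{aligned}$$

The left side is at least $-D(t-1,t)$. Replace $(s,t)$ by $(t+s_l,t+t_l)$. The right side then differs from $B_{a(t)}(s_l,t_l)$ by $o(1)$ in $L^1(dt)$. By (4.8),

$$\int\max\{0,-B_{a(t)}(s_l,t_l)\}\,dt\to0.$$

Now (4.5) gives $\int|a|^2dt\to0$, a contradiction. This proves the assertion of Step 4.

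Finally, take $H_2=1/(1+\beta_2s)$ with $\beta_2>2/\delta$, for which $k_2=0$. By Lemma 2.2, (4.6) holds in a neighborhood of $(H^0,H_2)$. Lemma 2.4 gives property 1 there. The part of this neighborhood where (4.3) holds is the required open set. $\square$

## 5. Examples

We evaluate the criterion for two families of plants.

**Example 5.1.** Consider (1.3), and let $P_j(s)=\mu_js^2+\beta_js+1$ with $\mu_j,\beta_j>0$. Then $\kappa_j=\beta_j-\mu_j/\beta_j$, and

$$1-H_j(i\omega)=\frac{\beta_j\kappa_j\omega^2+\mu_j^2\omega^4+i\beta_j\omega}{|P_j(i\omega)|^2}.$$

Here (c) reduces to $\kappa_1+\kappa_2>0$. Necessity follows from Step 2 of Theorem 3.1. For sufficiency, choose $b\in(-\kappa_1,\kappa_2)$. Then $\operatorname{Re}W_j+b\omega\operatorname{Im}W_j>0$ for both $j$, so no nonzero $\nu$ satisfies (3.3). The parameters of [2] make both $\kappa_j$ positive, which is the case $M=1$.

**Example 5.2.** Add delays $\tau_j\ge0$ to the two feedback signals in (1.3), so that $H_j=e^{-\tau_js}/P_j(s)$. Condition (c) holds for all delays if and only if the coefficients of $P_j$ satisfy $\beta_j^2\ge2\mu_j$ for $j=1,2$.

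To see this, note that

$$|P_j(i\omega)|^2=1+(\beta_j^2-2\mu_j)\omega^2+\mu_j^2\omega^4.$$

If $\beta_j^2\ge2\mu_j$, then $\operatorname{Re}W_j>0$ for $\omega>0$, and

$$\lim_{\omega\to0}\frac{\operatorname{Re}W_j}{\omega^2}=\beta_j^2-\mu_j+\beta_j\tau_j+\frac{\tau_j^2}2>0.$$

So $M=1$ works. If $\beta_j^2<2\mu_j$, then $|H_j(i\omega)|>1$ on an interval. For every large $\tau_j$, the value $H_j(i\omega)$ is real and greater than one somewhere on that interval, and (3.1) fails.

## 6. Conclusion

Under the proximal feedback, condition (3.1) describes exactly the pairs of plants that solve every convex program with a saddle point and continue to do so after small perturbations. Every other pair is a limit of pairs with periodic trajectories. Convergence on all programs up to any fixed dimension does not imply the condition.

Three limits of these results should be noted. Theorem 3.1 does not classify the individual pairs outside that interior. For the explicit feedback, we proved sufficiency for small steps and necessity for robust convergence over the range $\alpha\gamma<1$, but not an equivalence at each fixed step. The rational plants of Theorem 4.1 come from an approximation argument, which gives no bound on their order.
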